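# On the Rigidity and Flexibility of Regression Models for Between-subject Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Functional response models (FRM) specify only the conditional mean of a pairwise attribute, such as the distance between two outcomes, and are therefore regarded as free of distributional assumptions. We ask which laws of a single subject are compatible with such a specification. Suppose the attribute is the absolute difference of scalar outcomes, its mean function is the one generated by normal errors, and the regression index has full support. We prove that the outcomes then follow a normal linear model exactly, so this FRM is parametric apart from the covariate law. For the Euclidean distance in even dimensions, a mean function generated by errors with an exponential moment forces a linear model with independent errors, provided the index has full support in the outcome space and the conditional central moments are bounded. The corresponding statement fails in every odd dimension. Ranks behave differently: even under full support, the probit rank regression has an infinite-dimensional family of solutions that are not transformation models.

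## 1 Introduction

A semiparametric generalized linear model restricts the mean of an outcome given its covariates and leaves the rest of its law free. This freedom makes the model robust, and it determines the nuisance tangent space and the efficiency bound [1].

Functional response models carry the idea from single subjects to pairs. They regress a between-subject attribute, such as a microbiome Beta-diversity or a Mann–Whitney indicator, on the covariates of both subjects. Liu, Lin, Chen, Zhang and Tu [2] studied their efficiency. Treating the conditional mean as the only constraint on the law of a pair, they obtained a nuisance tangent space of the classical form. They concluded that U-statistics-based generalized estimating equations (UGEE) are efficient. For probabilistic index models [3], Vermeulen et al. [4] instead derived an efficient estimator from a Hoeffding decomposition.

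A pair, however, consists of two independent subjects. The pairwise mean is thus a quadratic function of the conditional law of one subject, and that law must be nonnegative. This raises a question that precedes efficiency: **how much freedom does a between-subject regression leave to the within-subject distribution?**

The closest results we know assume more structure or use more information.

- Cramér's theorem [5] shows that i.i.d. errors with a normal difference are normal. Yellott [6] studied the related uniqueness problem for paired comparisons. Both start from a location model.
- Boutin, King and Walther [7] recover a generic Gaussian mixture, within the class of such mixtures, from the whole law of the distance between two draws.
- Energy statistics [8] decide from mean distances whether two laws are equal, but do not say what the laws are.

Here only mean distances are given, and the conditional law may change arbitrarily with the covariates. We show that there may nevertheless be almost no freedom left. For scalar outcomes and an index with full support, normal mean distances force the normal linear model (Theorem 1). This removes the location assumption from Cramér's theorem for differences of i.i.d. errors. For vector outcomes the answer depends on the parity of the dimension (Theorems 2 and 3). For ranks the analogue of Theorem 1 is false (Theorem 4).

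Two of our tools are borrowed. One is Hardy's uncertainty principle [9] applied on arbitrary measurable subsets, a device that Zheng and Zhou [10] used for exchangeable sequences. Our setting does not supply the two-sided Gaussian bound that it needs, and deriving this bound is the main step for Theorem 1. The other is Nash's method [11] of correcting errors by successive rapid oscillations, which underlies Theorem 4.

Section 2 sets up the models. Sections 3, 4 and 5 treat scalar distances, Euclidean distances and ranks. Section 6 discusses what remains open. All proofs are in the Supplemental Material.

## 2 Between-subject Functional Response Models

### 2.1 The Model and Examples

Let $(X_i,Y_i)$ be i.i.d. with $Y_i\in\mathbb R^m$. Let $T_i=T(X_i)\in\mathbb R^m$ be a measurable index, for instance $T_i=BX_i$. We consider the FRM

$$E\{f(Y_1,Y_2)\mid X_1,X_2\}=h(T_1-T_2)\quad\text{a.s.}\tag{1}$$

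The index has *full support* if it falls in every nonempty open subset of $\mathbb R^m$ with positive probability. This holds for $T=BX$ when $X$ is nondegenerate normal and $B$ has rank $m$.

Throughout, $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. We write $\phi_t=\phi(\cdot-t)$ and $\Phi_t=\Phi(\cdot-t)$. A prime on a random variable denotes an independent copy.

**Example 1: Distances.** Let $f(y,y')=|y-y'|$ be the Euclidean distance. The Aitchison Beta-diversity for $m+1$ taxa has this form in orthonormal log-ratio coordinates. The linear model $Y=T+\eta$, with $\eta$ independent of $X$, generates

$$h_\eta(t)=E|t+\eta-\eta'|.\tag{2}$$

For $m=1$ and $\eta\sim\mathcal N(0,\sigma^2)$, this is $\sigma H(t/\sigma)$, where

$$H(t)=E|t+\sqrt2Z|=t\{2\Phi(t/\sqrt2)-1\}+2\sqrt2\,\phi(t/\sqrt2).$$

**Example 2: Rank regression.** Let $m=1$, $f(y,y')=I(y\le y')$ and $h(t)=\Phi(-t/\sqrt2)$. Every normal transformation model $Y=g(T+Z)$, with $g$ strictly increasing and $Z$ independent of $X$, satisfies (1).

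Model (1) keeps only the mean function of these examples. It does not assume the linear or transformation model that suggested it.

### 2.2 From Pairs to Conditional Laws

For signed measures with finite first moments, put

$$\mathcal E(\nu,\nu')=\iint|y-y'|\,\nu(dy)\,\nu'(dy').$$

We use the fact [8] that $\mathcal E(\nu,\nu)<0$ whenever $\nu\ne0$ has total mass zero.

**Lemma 1.** Suppose (1) holds for the Euclidean distance with a continuous $h$, and $T$ has full support. Then there are a dense set $D\subset\mathbb R^m$ and laws $P_t$, $t\in D$, with finite means, such that the following hold. Almost surely, $T\in D$ and $Y$ has conditional law $P_T$ given $X$. Moreover,

$$E|Y_t-Y_s|=h(t-s)\quad\text{for all }t,s\in D,\tag{3}$$

where $Y_t\sim P_t$ and $Y_s\sim P_s$ are independent, also when $t=s$.

## 3 Scalar Distances and the Normal Linear Model

### 3.1 The Characterization

**Theorem 1.** Let $m=1$ and $\sigma>0$, and let $T$ have full support. Then

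$$E\big(|Y_1-Y_2|\ \big|\ X_1,X_2\big)=\sigma H\{(T_1-T_2)/\sigma\}\quad\text{a.s.}\tag{4}$$

if and only if

$$Y=b+\kappa T+\varepsilon$$

for constants $b\in\mathbb R$ and $\kappa\in\{-1,1\}$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $X$.

No density, smoothness or moment condition is assumed. Linearity, homoscedasticity, independence of the errors and normality all follow from the single restriction (4).

The proof combines two facts about the conditional distribution functions $F_t$. Mean distances fix the $L^2$ geometry of the curve $t\mapsto F_t$, so the curve extends to an entire function of $t$. The inequality $0\le F_t\le1$ then forces Gaussian decay along the real axis. The growth and the decay meet at the critical rate in Hardy's theorem.

### 3.2 Stability

The conclusion holds approximately when the index has a large finite range and the mean function is slightly misspecified. We take $\sigma=1$.

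**Corollary 1.** For every $\delta>0$ there is an $L<\infty$ with the following property. If laws $P_t$, $|t|\le L$, satisfy

$$\big|E|Y_t-Y_s|-H(t-s)\big|\le1/L\quad\text{for all }t,s\in[-L,L],$$

then $\sup_u|P(Y_0\le u)-\Phi(u-b)|\le\delta$ for some $b$.

### 3.3 The Efficiency Bound

**Corollary 2.** Consider all laws for which $X\in\mathbb R^q$ has full support and finite second moments, and (4) holds with $T=\beta^\top X$ for some $\beta\ne0$ and $\sigma>0$. Fix the sign of $\beta$ locally. The semiparametric efficiency bound for $(\beta,\sigma)$ is

$$\operatorname{diag}\{\sigma^2\operatorname{Var}(X)^{-1},\ \sigma^2/2\},$$

and least squares attains it. No estimator with an expansion

$$\hat\sigma-\sigma=\binom n2^{-1}\sum_{i<j}A(X_i,X_j)\big\{|Y_i-Y_j|-h(T_i-T_j)\big\}+o_p(n^{-1/2}),$$

where $A$ is symmetric and square-integrable, is efficient.

UGEE estimators have such expansions, so the efficiency claim in Section 7 of [2] does not hold for this model. Apart from the covariate law, the only nuisance parameter here is an intercept.

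## 4 Euclidean Distances and the Role of Dimension

### 4.1 Even Dimensions

In even dimensions, rigidity does not depend on normality.

**Theorem 2.** Let $m$ be even, let $T$ have full support in $\mathbb R^m$, and let $Ee^{c|\eta|}<\infty$ for some $c>0$. Assume that for each $k$ the conditional moment $E\{|Y-E(Y\mid X)|^k\mid X\}$ is bounded by a constant. Then (1) holds for the Euclidean distance with $h=h_\eta$ if and only if

$$Y=b+O(T+\varepsilon),$$

where $b$ is constant, $O$ is orthogonal, and $\varepsilon$ is centered, independent of $X$, and satisfies $\varepsilon-\varepsilon'\overset d=\eta-\eta'$. If $\eta\sim\mathcal N(0,\Sigma)$, then $\varepsilon\sim\mathcal N(0,\Sigma)$.

### 4.2 Odd Dimensions and Bounded Indices

For even $m$, the partial derivatives of $|y|$ of any given order are linearly independent. Mean distances to remote subjects therefore reveal every moment. For odd $m$, we have instead

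$$\Delta^{(m+1)/2}|y|=c_m\delta_0,\qquad c_m\neq0,\tag{5}$$

as used for example in [12]. This identity allows local deformations.

**Theorem 3.** Let $\eta$ have density $p$, and assume one of the following:

(a) $m$ is odd, $T$ has full support, $E|\eta|<\infty$, and $\log p$ is Lipschitz;

(b) $p$ is a normal density and $T$ is bounded.

For every $\delta>0$ there are conditional densities $\tilde p_t$ with $|\tilde p_t(y)/p(y-t)-1|\le\delta$ that satisfy (1) for the Euclidean distance with $h=h_\eta$. In case (a), $E(Y\mid X)=T+E\eta$, but $Y-E(Y\mid X)$ is not independent of $X$. In case (b), the conditional law is non-normal with positive probability.

For $p(y)\propto e^{-|y|}$, the examples in (a) have bounded central moments of every order. For this error law, the conclusion of Theorem 2 therefore holds *exactly when $m$ is even*. With $m=1$, part (a) shows that Theorem 1 has no analogue for logistic or Laplace errors. Part (b) shows that the support condition cannot simply be dropped.

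## 5 Rank Responses

Ranks are unchanged by increasing transformations. The natural analogue of Theorem 1 would thus say that, under full support, Example 2 consists only of normal transformation models. This is false.

**Theorem 4.** For every $\delta\in(0,1)$ there are $\epsilon>0$ and a nonzero smooth function $C$ on $[3/7,4/7]$ with the following property. Let $a$ be any continuous function with

$$|a(t)|\le\epsilon\min_{0\le y\le1}\phi(y-t).$$

Then there are densities $p_t$, $t\in\mathbb R$, continuous in total variation, with distribution functions $F_t$, such that

(i) $P(Y_t\le Y_s)=\Phi\{(s-t)/\sqrt2\}$ for all $t,s\in\mathbb R$;

(ii) $|p_t/\phi_t-1|\le\delta$ for all $t$;

(iii) $F_t(y)=\Phi(y-t)+a(t)C(y)$ for $y\in[3/7,4/7]$.

If $a\ne0$ has compact support and $T$ has full support, this family is not a normal transformation model.

Thus an arbitrary small function of the index can be inserted into the conditional law without changing any Mann–Whitney probability.

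## 6 Discussion

Omitting a distributional assumption from the statement of an FRM does not always omit it from the model. When the index has full support, model (4) asserts normality. The probit rank model, in contrast, is strictly larger than the transformation model that motivates it.

Our results have limits. Theorem 2 needs bounded conditional moments and an index with the same dimension as the outcome. We have not decided whether normal errors are rigid in odd dimensions $m\ge3$, a case covered by neither Theorem 2 nor Theorem 3(a). Corollary 1 is proved by compactness and gives no rate.

## Supplemental Material

### S1. Proof of Lemma 1

Let $\Pi$ be the conditional law of $Y$ given $X$. By (1), it has a finite mean almost surely. It is therefore a random element of the separable metric space of such laws under the Wasserstein-1 distance, on which $\mathcal E$ is jointly continuous.

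Let $\mathcal S$ be the support of the law of $(T,\Pi)$. The continuous function $\mathcal E(P,Q)-h(t-s)$ of $((t,P),(s,Q))$ vanishes almost everywhere for the product law. Hence it vanishes on $\mathcal S\times\mathcal S$.

If $(t,P)$ and $(t,Q)$ both lie in $\mathcal S$, then $\mathcal E(P-Q,P-Q)=0$, so $P=Q$. Thus $\mathcal S$ is the graph of a map $t\mapsto P_t$ on a set $D$. This set contains $T$ almost surely, so it is dense. ∎

### S2. Three Analytic Lemmas

**Lemma 2 (Hardy [9]).** Let $\theta$ be entire, with $|\theta(\zeta)|\le Ke^{|\zeta|}$ on $\mathbb C$ and $|\theta(x)|\le Ke^{-x}$ for $x\ge0$. Then $\theta(\zeta)=\theta(0)e^{-\zeta}$.

*Proof.* For $0<\alpha<\pi$, the function $\theta(\zeta)\exp\{i\zeta e^{-i\alpha/2}/\sin(\alpha/2)\}$ is bounded by $K$ on both edges of the sector $0\le\arg\zeta\le\alpha$. By the Phragmén–Lindelöf principle, it is bounded by $K$ inside. Letting $\alpha\to\pi$ bounds $\theta(\zeta)e^\zeta$ in the upper half-plane. The lower half-plane is symmetric, and Liouville's theorem applies. ∎

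Let $U$ be a linear isometry of real $L^2(\mathbb R)$ into itself, extended complex-linearly. Put $g_z=U\phi_z$ for $z\in\mathbb C$. The map $z\mapsto g_z$ is entire, and for real $t,s$,

$$\|g_z\|\le e^{(\operatorname{Im}z)^2/2},\qquad\int g_tg_s\,du=(4\pi)^{-1/2}e^{-(t-s)^2/4}.\tag{6}$$

The functions $g_t$ are real but may change sign.

**Lemma 3.** Suppose $\int|g_dg_{-d}|\,du\le Ke^{-d^2}$ for all $d\ge0$. Then there are real measurable functions $r$ and $a$ such that $g_t(u)=r(u)\phi(a(u)-t)$ a.e., for each real $t$.

*Proof.* Write $e^{z^2/4}g_z=\sum_k\gamma_kz^k$. Comparing coefficients in (6) gives $\|\gamma_k\|^2\le1/(2^kk!)$. Hence $\sum_kk!\,\gamma_k(u)^2<\infty$ for a.e. $u$. By the Cauchy–Schwarz inequality, the series defines for each such $u$ an entire function $z\mapsto g_z(u)$ of order at most two.

For a measurable set $A$, the function $\int_Ag_zg_{-z}\,du$ is even and entire, so it equals $\theta(z^2)$ for an entire $\theta$. By (6) and the hypothesis, Lemma 2 applies to $\theta$. Since $A$ is arbitrary, $g_tg_{-t}=g_0^2e^{-t^2}$ a.e. for each real $t$. Using rational $t$ and the identity theorem, we obtain for a.e. $u$

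$$g_z(u)g_{-z}(u)=g_0(u)^2e^{-z^2}\quad\text{for all }z\in\mathbb C.\tag{7}$$

If $g_0(u)=0$, then $g_z(u)$ vanishes identically, and we set $r(u)=a(u)=0$. Otherwise it has no zeros. Hadamard's theorem then gives $g_z(u)=g_0(u)\exp(az+a'z^2)$, and (7) forces $a'=-1/2$. The coefficient $a=\gamma_1(u)/\gamma_0(u)$ is real. Take $r=g_0/\phi(a)$. ∎

**Lemma 4.** Let $d\ge2$, and let $\varphi$ be holomorphic near the disc $|\zeta|\le d/2$. Suppose $|\varphi|\le M$ on the real diameter and $|\varphi|\le Me^{4d^2}$ on the disc. Then $|\varphi|\le e^{16}M$ for $|\zeta|\le1/d$.

*Proof.* Put $R=d/2$. In either half-disc, the harmonic measure of the circular arc is

$$\omega(\zeta)=\frac2\pi\left|\arg\frac{R+\zeta}{R-\zeta}\right|\le\frac{2|\zeta|}{R}.$$

Subharmonicity of $\log|\varphi|$ gives $|\varphi|\le M\exp(4d^2\omega)$. Finally, $\omega\le4/d^2$ when $|\zeta|\le1/d$. ∎

### S3. Proof of Theorem 1

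Sufficiency is immediate. For necessity, rescale to $\sigma=1$ and apply Lemma 1. From here on we use only (3), with $h=H$, on a dense set $D$. Let $F_t$ and $\mu_t$ be the distribution function and mean of $P_t$.

**Step 1: The means.** Jensen's inequality gives $E|Y_t-\mu_t|\le H(0)$. Hence

$$|\mu_t-\mu_s|\ge H(t-s)-2H(0)\ge|t-s|-2H(0).$$

After replacing $Y$ by $-Y$ if necessary, choose $s_n\to+\infty$ in $D$ with $\mu_{s_n}\to+\infty$. Then $Y_{s_n}\to+\infty$ in probability.

The variable $|Y_{s_n}-Y_t|-|Y_{s_n}-Y_{t'}|$ is dominated by $|Y_t-Y_{t'}|$, and it equals $Y_{t'}-Y_t$ with probability tending to one. Since $H(v)-|v|\to0$ as $|v|\to\infty$,

$$\mu_{t'}-\mu_t=\lim_n\{H(s_n-t)-H(s_n-t')\}=t'-t.$$

Translate $Y$ so that $\mu_t=t$. Then

$$\int F_t(1-F_s)\,du=E(Y_s-Y_t)_+=\psi(t-s),\qquad\psi(v)=E(\sqrt2Z-v)_+.\tag{8}$$

The function $\psi$ is decreasing. Since $E(Z-x)_+\le\phi(x)/x^2$ for $x>0$,

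$$\psi(v)\le2v^{-2}e^{-v^2/4},\qquad v>0.\tag{9}$$

**Step 2: An entire extension.** For any two laws with finite means,

$$\|F_t-F_s\|^2=E|Y_t-Y_s|-\tfrac12E|Y_t-Y_t'|-\tfrac12E|Y_s-Y_s'|.\tag{10}$$

Thus $\|F_t-F_s\|=\|\Phi_t-\Phi_s\|$ on $D$.

The differences $\Phi_t-\Phi_s$ span a dense subspace of $L^2$, because any $g$ orthogonal to them satisfies $g*\phi=0$. By polarization, there is a linear isometry $U$ with $U(\Phi_t-\Phi_s)=F_t-F_s$. Put $g_z=U\phi_z$, fix $t_0\in D$, and define

$$F_z=F_{t_0}-\int_{t_0}^zg_\zeta\,d\zeta,\qquad z\in\mathbb C.\tag{11}$$

This agrees with the original $F_t$ on $D$. Approximating from $D$ and using Fatou's lemma in (8), we get for all real $t,s$

$$0\le F_t\le1\ \text{ a.e.},\qquad\int F_t(1-F_s)\,du\le\psi(t-s).\tag{12}$$

**Step 3: Decay of the derivatives.** Fix $d\ge2$, and let $\varsigma(u)$ be the sign of $g_d(u)g_{-d}(u)$. Define the entire functions

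$$\Psi(z,w)=\int\varsigma\,(F_z-F_{2d})(F_w-F_{-2d})\,du,\qquad\widetilde\Psi(z,w)=e^{(z-w)^2/4}\,\Psi(z,w).$$

Then $\partial_z\partial_w\Psi(d,-d)=\int|g_dg_{-d}|\,du$. We estimate $\widetilde\Psi$ on the bidisc $|z-d|\le d/2$, $|w+d|\le d/2$.

At real points of the bidisc we have $z-w\ge d$, and

$$|F_z-F_{2d}|\le F_z+F_{2d},\qquad|F_w-F_{-2d}|\le(1-F_w)+(1-F_{-2d}).$$

By (12) and the monotonicity of $\psi$, it follows that $|\Psi|\le4\psi(z-w)$. By (9), therefore, $|\widetilde\Psi|\le M:=8d^{-2}$ at these points.

On the whole bidisc, (6) and (11) bound each of the two $L^2$ factors by $\frac32de^{d^2/8}$. Also $|z-w|\le3d$. Hence

$$|\widetilde\Psi|\le\tfrac94d^2e^{5d^2/2}\le Me^{4d^2}.$$

Apply Lemma 4 in $z$ for each real $w$, and then in $w$ for each $z$ with $|z-d|\le1/d$. This gives $|\widetilde\Psi|\le e^{32}M$ on the bidisc of radius $1/d$ about $(d,-d)$. On that bidisc, $\operatorname{Re}(z-w)^2/4\ge d^2-3$. Cauchy's estimate now yields

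$$\int|g_dg_{-d}|\,du\le d^2\,e^{32}M\,e^{3-d^2}=8e^{35}e^{-d^2}.$$

The factor $d^2$ lost in differentiating is exactly offset by the factor $v^{-2}$ in (9). For $0\le d\le2$, the same bound follows from (6).

**Step 4: Identification.** By Lemma 3 and (11), for each $t$ and a.e. $u$,

$$F_t(u)=F_{t_0}(u)+r(u)\{\Phi(a(u)-t)-\Phi(a(u)-t_0)\}.$$

Since $E|Y_t-t|\le H(0)$, we have $F_t(u)\to0$ as $t\to+\infty$ in $D$, and $F_t(u)\to1$ as $t\to-\infty$ in $D$. Taking these limits along sequences gives $r=1$ and $F_t=\Phi(a-t)$ a.e. We may therefore take $a=t_0+\Phi^{-1}(F_{t_0})$, which is finite and nondecreasing.

By (6), for all real $t$,

$$\int\phi(a(u)-t)\phi(a(u))\,du=\int\phi(v-t)\phi(v)\,dv.$$

Uniqueness of Laplace transforms shows that $a$ preserves Lebesgue measure. A nondecreasing map with this property is a translation, and $\mu_t=t$ makes it the identity. Thus $P_t=\mathcal N(t,1)$ for all $t\in D$. ∎

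### S4. Proofs of the Corollaries

**Corollary 1.** Suppose the claim fails for some $\delta$. Take counterexamples $P_t^n$ with $L=n$, translated so that $P_0^n$ has mean zero. By Jensen's inequality, $E|Y_t^n|\le H(t)+1$. Along a subsequence, $P^n_t$ therefore converges weakly to some $P_t$ for every rational $t$.

Markov's inequality bounds $(F_t^n-F_s^n)^2$ by a multiple of $\min(1,u^{-2})$. Dominated convergence and (10) then give $\|F_t-F_s\|^2=H(t-s)-H(0)$. Fatou's lemma gives $E|Y_t-Y_t'|=H(0)-2c_t$ with $0\le c_t\le H(0)/2$. Thus

$$E|Y_t-Y_s|=H(t-s)-c_t-c_s.$$

After a possible reflection, the argument of Step 1 gives

$$\mu_{t'}-\mu_t=t'-t+c_{t'}-c_t.$$

In particular, $\mu_s\to-\infty$ as $s\to-\infty$. Repeating the argument in that direction gives

$$\mu_t-\mu_{t'}=t-t'+c_{t'}-c_t.$$

So $c_t$ is a constant $c$. Jensen's inequality gives $H(t-s)-2c\ge|t-s|$, and letting $|t-s|\to\infty$ shows that $c=0$.

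Section S3 now applies with $D=\mathbb Q$, so $P_0=\mathcal N(b,1)$ for some $b$. Weak convergence to a continuous distribution function is uniform, which is a contradiction. ∎

**Corollary 2.** By Theorem 1, the model is the normal linear model with unknown intercept and covariate law. Its efficient influence functions are $\operatorname{Var}(X)^{-1}(X-EX)\varepsilon$ for $\beta$ and $(\varepsilon^2-\sigma^2)/(2\sigma)$ for $\sigma$. These give the stated bound. They are also the influence functions of the least squares slope and the root mean squared residual.

By Hájek's projection, $\hat\sigma$ has influence function

$$2E\big[A(x,X_2)\{|y-Y_2|-h(T(x)-T_2)\}\big].$$

For almost every $x$, this is Lipschitz in $y$. It therefore differs from the efficient influence function, which is quadratic in $y$. By Lemma 25.23 of [13], $\hat\sigma$ is not efficient. ∎

### S5. Proof of Theorem 2

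Sufficiency is immediate. For necessity, apply Lemma 1 and remove from $D$ the points at which a moment bound fails. The remaining set still contains $T$ almost surely, so it is dense. Put $\varepsilon_t=Y_t-\mu_t$, $W_{t,s}=\varepsilon_t-\varepsilon_s'$ and $W=\eta-\eta'$.

For $v\ne0$ and all $w$,

$$\Big||v+w|-\sum_{|\alpha|\le k}\frac{\partial^\alpha|v|}{\alpha!}w^\alpha\Big|\le K_k\frac{|w|^{k+1}}{|v|^k}.\tag{13}$$

For $|w|\le|v|/2$, this is Taylor's theorem. For $|w|>|v|/2$, each term separately obeys such a bound.

**Step 1: The means.** The bounded first moments give $|\mu_t-\mu_s|=|t-s|+O(1)$. Then (13) with $k=1$ gives

$$|\mu_t-\mu_s|-|t-s|\to0\quad\text{as }|t-s|\to\infty.\tag{14}$$

For each coordinate vector $e_j$, choose $s_n\to\infty$ in $D$ with $s_n/|s_n|\to e_j$ and with $\mu_{s_n}/|\mu_{s_n}|$ converging to some $e_j^*$. Subtracting (14) at $(t,s_n)$ and at $(t',s_n)$ gives

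$$e_j^{*\top}(\mu_{t'}-\mu_t)=e_j^\top(t'-t).$$

The matrix with rows $e_j^{*\top}$ has dense range, so it is invertible. Hence $\mu_t=b+Ot$ for some matrix $O$, and (14) makes $O$ orthogonal. Replace $Y$ by $O^\top(Y-b)$, so that $\mu_t=t$.

**Step 2: Linear independence.** We show that $p(\partial)|y|$ does not vanish identically on $\mathbb R^m\setminus\{0\}$ when $p$ is a nonzero homogeneous polynomial. Write $p=|y|^{2j}p_0$, where $p_0$ has degree $d$ and is not divisible by $|y|^2$.

We have $\Delta|y|^\gamma=\gamma(\gamma+m-2)|y|^{\gamma-2}$. The coefficient is nonzero for odd $\gamma$, because $m$ is even. Thus $p(\partial)|y|$ is a nonzero multiple of $p_0(\partial)|y|^\gamma$ with $\gamma=1-2j$. Induction on the degree gives

$$p_0(\partial)|y|^\gamma=|y|^{\gamma-2d}\{\gamma(\gamma-2)\cdots(\gamma-2d+2)\,p_0(y)+|y|^2p_1(y)\}$$

for some polynomial $p_1$. The polynomial in braces is not divisible by $|y|^2$, so it is nonzero.

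**Step 3: The moments.** We prove by induction on $k=|\alpha|$ that $E\varepsilon_t^\alpha$ does not depend on $t$ and that $EW_{t,s}^\alpha=EW^\alpha$. Both statements hold for $k\le1$. Assume them below order $k$. Then for $|\alpha|=k$,

$$EW_{t,s}^\alpha=E\varepsilon_t^\alpha+(-1)^kE\varepsilon_s^\alpha+\text{a constant}.\tag{15}$$

Expand both sides of $E|t-s+W_{t,s}|=E|t-s+W|$ by (13). The terms of order below $k$ cancel. By homogeneity, with $e=(t-s)/|t-s|$,

$$\sum_{|\alpha|=k}\frac{(\partial^\alpha|\cdot|)(e)}{\alpha!}\,(EW_{t,s}^\alpha-EW^\alpha)=O(|t-s|^{-1}).\tag{16}$$

Subtract (16) for two fixed values $t$ and $t'$, and let $s\to\infty$ in an arbitrary direction. By (15) and the moment bounds,

$$\sum_{|\alpha|=k}\frac{(\partial^\alpha|\cdot|)(e)}{\alpha!}\,(E\varepsilon_t^\alpha-E\varepsilon_{t'}^\alpha)=0\quad\text{for every unit vector }e.$$

Step 2 gives $E\varepsilon_t^\alpha=E\varepsilon_{t'}^\alpha$. The moments in (16) are now constants, so (16) and Step 2 give $EW_{t,s}^\alpha=EW^\alpha$. This completes the induction.

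Since $W$ has an exponential moment, it is determined by its moments, and $W_{t,t}\overset d=W$. Jensen's inequality then gives $Ee^{c|\varepsilon_t|}\le Ee^{c|W|}<\infty$. Hence $\varepsilon_t$ is also determined by its moments, and its law does not depend on $t$. The last assertion is Cramér's theorem [5]. ∎

### S6. Proof of Theorem 3

Write $p_t=p(\cdot-t)$. Take smooth functions $u_1,u_2$ supported in a ball $B$, with integral zero and $\mathcal E(u_j,u_k)=-I(j=k)$. Put

$$\lambda_j(t)=-\mathcal E(u_j,p_t),\qquad r_t=p_t-\lambda_1(t)u_1-\lambda_2(t)u_2.$$

Then $\mathcal E(r_t,u_j)=0$, so

$$\mathcal E(p_t,p_s)=\mathcal E(r_t,r_s)-\lambda(t)^\top\lambda(s).$$

Define $\tilde p_t$ by rotating the coefficient vector $\lambda(t)$ through a small fixed angle $\vartheta\ne0$. This preserves the total mass and every $\mathcal E(p_t,p_s)$. Moreover, $\tilde p_t=p_t$ outside $B$, $|\tilde p_t-p_t|\le K|\vartheta||\lambda(t)|$ on $B$, and $\tilde p_t\ne p_t$ whenever $\lambda(t)\ne0$. The required ratio bound holds for small $\vartheta$, provided

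$$|\lambda(t)|\le K\inf_Bp_t\quad\text{on the support of }T.\tag{17}$$

**Case (a).** Take $u_j=\Delta^{(m+1)/2}v_j$ with $v_j\in C_c^\infty(B)$ and $v_1\ge0$. The normalization is achieved by Gram–Schmidt. By (5), $\lambda_j(t)=-c_m\int v_jp_t$. Since $\log p$ is Lipschitz, (17) holds. Also $\lambda_1(t)\ne0$ for every $t$.

The $u_j$ have zero first moments, so the conditional means are unchanged. If the errors were independent of $X$, then $\tilde p_t(\cdot+t)$ would be one fixed density for a dense set of $t$. It equals $p$ outside $B-t$, so letting $t\to\infty$ shows that it is $p$. This contradicts $\tilde p_t\ne p_t$.

**Case (b).** Here (17) follows from continuity and compactness. Fix $t_0$ in the support of $T$. The function $V(y)=\int|y-y'|p_{t_0}(y')\,dy'$ is not constant, so we may choose $B$ and $u_1$ with $\int u_1V\ne0$. For $t$ near $t_0$, the density $\tilde p_t$ agrees with a normal density outside $B$ but not inside it. It is therefore not normal. ∎

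### S7. Proof of Theorem 4

We place oscillations on a tree of intervals, so that each generation cancels the error made by the previous one. Write

$$(a\wedge b)(t,s)=a(t)b(s)-b(t)a(s),\qquad m_I(t)=\min_{y\in I}\phi(y-t).$$

**Step 1: One oscillation.** Fix a nonzero $\chi\in C_c^\infty((3/7,4/7))$. For $N\ge1$, put

$$C(v)=N^{-1}\chi(v)\cos Nv,\qquad C^*(v)=N^{-1}\chi(v)\sin Nv,\qquad J=\int C\,(C^*)'=\frac1{2N}\int\chi^2.$$

Below, $K$ denotes constants that depend only on $\chi$. In particular, $|C'|\le K$ and $|(C^*)'|\le K$.

Split an interval $I=[y_I,y_I+\ell]\subset[0,1]$ into seven equal parts $I_1,\dots,I_7$, from left to right. Define

$$c_I(y)=\ell\,C\{(y-y_I)/\ell\},\qquad b_I(t)=\int c_I\phi_t,$$

and define $c_I^*$ and $b_I^*$ from $C^*$ in the same way. The functions $c_I$ and $c_I^*$ are supported in $I_4$, and $\int c_I(c_I^*)'=\ell^2J$. One integration by parts gives

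$$|b_I(t)|+|b_I^*(t)|\le K\ell^2N^{-2}(1+\ell|t|)\max_{y\in I_4}\phi(y-t).$$

Choose continuous $\rho_\pm\ge0$ with $\rho_++\rho_-=1$, where $\rho_+(t)=0$ for $t\le-1$ and $\rho_-(t)=0$ for $t\ge1$. For $y\in I_4$, $y'\in I_6\cup I_7$ and $t\ge-1$,

$$\frac{\phi(y-t)}{\phi(y'-t)}=\exp\Big\{\frac{y'^2-y^2}2-t(y'-y)\Big\}\le Ke^{-\ell|t|/7}.$$

The same bound holds for $y'\in I_1\cup I_2$ and $t\le1$. Since $(1+x)e^{-x/7}$ is bounded for $x\ge0$,

$$\rho_\pm\,(|b_I|+|b_I^*|)\le K\ell^2N^{-2}m_{I'},\tag{18}$$

where $I'\in\{I_6,I_7\}$ for the plus sign and $I'\in\{I_1,I_2\}$ for the minus sign.

**Step 2: The tree.** Start from $[0,1]$, and let the children of $I$ be $I_1,I_2,I_6,I_7$. We attach a pair of continuous functions $(a_I,a_I^*)$ to each interval. The root receives $(a,0)$. With $J'=(\ell/7)^2J$, the children of $I$ receive

$$\begin{aligned}I_1&:\ (a_I,\,-\rho_-b_I/J'),&I_2&:\ (a_I^*,\,-\rho_-b_I^*/J'),\\ I_6&:\ (a_I,\,-\rho_+b_I/J'),&I_7&:\ (a_I^*,\,-\rho_+b_I^*/J').\end{aligned}$$

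By (18), each second component is at most $KN^{-1}m_{I'}$ in absolute value. Also $m_I\le m_{I'}$. If $N\ge K/\epsilon$, induction therefore gives $|a_I|,|a_I^*|\le\epsilon m_I$ throughout the tree. By construction,

$$\sum_{I'\text{ child of }I}J'\,a_{I'}\wedge a_{I'}^*=-(a_I\wedge b_I+a_I^*\wedge b_I^*).\tag{19}$$

**Step 3: The densities.** Define

$$G_t=\sum_I\{a_I(t)c_I+a_I^*(t)c_I^*\},\qquad F_t=\Phi_t+G_t.$$

The summands have disjoint supports, and their derivatives are summable in $L^1$. Hence $G_t$ is absolutely continuous and supported in $[0,1]$, with $|G_t'|\le2K\epsilon\,\phi_t$.

Choose $\epsilon$ with $2K\epsilon\le\delta$, and then choose $N$ as in Step 2. The function $p_t=\phi_t+G_t'$ is a density satisfying (ii). Each $y$ lies in the support of at most one summand, so $p_t(y)$ is continuous in $t$. Scheffé's lemma gives continuity in total variation. Only the root contributes on $[3/7,4/7]$, which proves (iii).

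Integration by parts gives

$$P(Y_t\le Y_s)-\Phi\Big(\frac{s-t}{\sqrt2}\Big)=\int G_t\phi_s-\int G_s\phi_t+\int G_tG_s'=\sum_{n\ge0}(L_n+Q_n)(t,s).$$

Here $L_n$ is the sum of $a_I\wedge b_I+a_I^*\wedge b_I^*$ over generation $n$, and $Q_n$ is the corresponding sum of $\ell^2J\,a_I\wedge a_I^*$. Generation $n$ has $4^n$ intervals of length $7^{-n}$, so both sums are $O\{(4/49)^n\}$. Now $Q_0=0$, and $Q_{n+1}=-L_n$ by (19). The series telescopes to zero, which proves (i).

Finally, in a normal transformation model, $\Phi^{-1}(F_t(y))+t$ does not depend on $t$. Take $y$ with $C(y)\ne0$. By (iii), this quantity equals $y$ outside the support of $a$ and differs from $y$ on the open set $\{a\ne0\}$. Under full support, both sets have positive probability. ∎
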